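# Graph-Independent Regret for Cooperative Kernel Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a cooperative kernel contextual bandit, $V$ agents on a graph learn related reward functions for $T$ rounds and report their plays to nearby agents. Dubey and Pentland (2020) obtained per-agent regret $\widetilde O(\Upsilon\sqrt{\bar\chi T/V})$, where $\Upsilon$ is the information gain and $\bar\chi$ is a clique cover number that can be of order $V$. We remove the graph from this bound. With the same messages and shared randomness, our algorithm Tree-KernelUCB has per-agent regret $\widetilde O(\Upsilon\sqrt{T/V}+\Upsilon^2)$ for every bounded kernel and every connected graph. For Hölder kernels in fixed dimension and oblivious contexts, the regret is $\widetilde O(\sqrt{\Upsilon T/V}+\Upsilon)$, which matches the centralized lower bound once $T\ge V\Upsilon$. If agents may stay silent, shared randomness is unnecessary, and for these kernels each agent sends only $\widetilde O(\Upsilon)$ one-bit messages in total. We also disprove the conjecture that pooling all received observations gives regret governed by the independence number.

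## 1. Introduction

Cooperative bandits ask how much a group of learners can gain by talking over a network. A set $\mathcal V$ of $V$ agents occupies the vertices of a connected graph $\mathcal G$. In round $t$, agent $v$ receives a decision set $\mathcal D_{v,t}$, plays $x_{v,t}\in\mathcal D_{v,t}$, and observes
$$y_{v,t}=f_v(x_{v,t})+\varepsilon_{v,t}.$$
The unknown functions $f_v$ are tied together by a common kernel. Performance is measured by the *per-agent regret*
$$\widehat{\mathcal R}(T)=\frac1V\sum_{v\in\mathcal V}\sum_{t=1}^T\Big(\sup_{x\in\mathcal D_{v,t}}f_v(x)-f_v(x_{v,t})\Big).$$

Dubey and Pentland (2020) studied this problem under the Local protocol, in which a record of each play travels at most $\gamma$ hops. Their algorithm, Coop-KernelUCB, pools data within cliques of the power graph $\mathcal G_\gamma$. For continuum-armed decision sets, their main theorem gives
$$\widehat{\mathcal R}(T)=\widetilde O\Big(\big(B\sqrt\Upsilon+R\Upsilon\big)\sqrt{\bar\chi(\mathcal G_\gamma)\,T/V}\Big).\tag{1}$$
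Here $B$ bounds the norm of the reward function, $R$ is the noise level, $\Upsilon$ is the maximum information gain, and $\bar\chi$ is the clique cover number. On bounded-degree graphs with constant $\gamma$ we have $\bar\chi=\Theta(V)$, so (1) shows no gain from cooperation. They conjectured that, for linear kernels, a variant called Eager-KernelUCB replaces $\bar\chi$ by $\gamma+\alpha(\mathcal G_\gamma)$, where $\alpha$ is the independence number.

Later work reaches centralized rates with richer messages. It either uses a server (Li et al., 2022; Pavlovic et al., 2024), or treats linear rewards and pays a term depending on the spectral gap (Amani and Thrampoulidis, 2021; Amani et al., 2023). To our knowledge, centralized rates with no graph parameter were known only for finitely many arms without contexts (Barnea et al., 2025).

**Contributions.** We first show that $\bar\chi$ in (1) can be replaced by $1$ on every connected graph, already for $\gamma=1$ (Theorem 1 and Corollary 1). The price is logarithmic factors and an additive term that is itself independent of the graph. The messages are unchanged. Agents share a table of random signs and spend a small number of plays on signalling.

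Second, for Hölder kernels and oblivious contexts, we also reduce $\Upsilon$ to $\sqrt\Upsilon$. For $T\ge V\Upsilon$ this improves (1) by a factor $\sqrt{\bar\chi\Upsilon}$ and is optimal, up to logarithms.

Both results rest on a way of maintaining a shared kernel regression estimate with $\widetilde O(\Upsilon)$ short words per agent over the whole horizon. This also improves the known communication cost in the server model (Theorem 2).

Finally, we show that a new algorithm is needed. There are graphs of bounded independence number on which neither Coop-KernelUCB nor Eager-KernelUCB gains anything from cooperation (Theorem 3).

## 2. Preliminaries

**Notation.** Fix $\delta\in(0,1)$, and put $N=VT$ and $L=\lceil\log_2(2N/\delta)\rceil$. The notation $\widetilde O$ hides powers of $L$. The letter $c$ denotes a sufficiently large absolute integer. We write $\|u\|_A=\langle u,Au\rangle^{1/2}$.

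**Problem Setup.** We use the model of Dubey and Pentland. Decision sets lie in a compact set $\mathcal X\subset\mathbb R^d$. Agent $v$ has a known network context $z_v$, and $f_v(x)=F(x,z_v)$. The function $F$ has norm at most $B$ in the RKHS of a kernel $K$ on $\widetilde{\mathcal X}=\mathcal X\times\{z_v:v\in\mathcal V\}$. The kernel has feature map $\varphi$ and satisfies $K(\tilde x,\tilde x)\le1$. The agents know $\mathcal G,T,B,R$ and $K$.

After round $t$, each neighbor of $v$ receives the record $\langle t,v,(x_{v,t},z_v),y_{v,t}\rangle$. We use only this first hop, so our bounds hold for every $\gamma\ge1$. We distinguish two environments.

- *Adaptive.* The sets $\mathcal D_{v,t}$ may depend on everything before round $t$, but not on the algorithm's randomness in round $t$ or later. The noises of a round are generated after its actions, in a fixed order of the agents. Each is $R$-sub-Gaussian conditionally on everything before it.
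- *Oblivious.* The sets $\mathcal D_{v,t}$ are arbitrary and unknown, but fixed in advance. The noises are $R$-sub-Gaussian and independent of each other and of the algorithm's randomness.

**Definition 1 (Information Gain).** $\Upsilon$ is the larger of $1$ and $\sup\ln\det(I+\mathbf K)$. The supremum is over Gram matrices $\mathbf K$ of at most $N$ points of $\widetilde{\mathcal X}$, with repetitions allowed.

**Definition 2 (Net).** For $\rho\in[0,2]$ and an integer $b\geq1$, a *$(\rho,b)$-net* is a set of fewer than $2^b$ points of $\widetilde{\mathcal X}$, with a rounding map $[\cdot]$ into that set satisfying $\|\varphi(\tilde x)-\varphi([\tilde x])\|\le\rho$ for all $\tilde x$.

The agents agree on a net. For an arm $x$ of agent $v$, write $\phi_x=\varphi([(x,z_v)])$. All operators below act on the finite-dimensional span of the net's features. If $\theta$ is the projection of $F$ onto this span, then
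$$\|\theta\|\le B,\qquad |f_v(x)-\langle\phi_x,\theta\rangle|\le B\rho .\tag{2}$$

**Remark 1 (Centralized Benchmark).** A single learner with $N$ plays has regret $\widetilde O(\Upsilon\sqrt N)$ in general (Chowdhury and Gopalan, 2017), and $\widetilde O(\sqrt{\Upsilon N})$ with finitely many oblivious arms (Valko et al., 2013). Ma and Scarlett (2026) prove a minimax lower bound $\Omega(\sqrt{\Upsilon N/\log N})$ on expected regret. It holds for every non-constant continuous kernel on a compact domain, with $B=1$ and standard Gaussian noise. One learner can simulate $V$ agents with equal network contexts and $\mathcal D_{v,t}=\mathcal X$. In that case, therefore, the minimax per-agent regret is $\Omega(\sqrt{\Upsilon T/(V\log N)})$ under any protocol.

## 3. Cooperation at Multiple Scales

In this section every $\mathcal D_{v,t}$ contains at least two points, as it does in the continuum-armed setting of (1). Lemmas 1, 3 and 4 hold on a common *good event* of probability at least $1-\delta$. All proofs are in the appendix.

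### 3.1. Communication through Actions

**A Channel with Free Silence.** The agents share independent uniform signs $\pi_{v,t}(x)\in\{\pm1\}$, of which only finitely many are ever read. Time is divided into *slots* of $cL$ rounds. In each slot an agent broadcasts a symbol $a\in\{-1,0,1\}$ as follows.

In every round the agent computes a *proposal*, the arm it would like to play. A private fair coin then declares the round a *data round* or a *control round*.

- In a data round, or if $a=0$, the agent plays its proposal.
- Otherwise it takes two distinct arms of $\mathcal D_{v,t}$, chosen by a fixed rule. It plays one with $\pi_{v,t}(x)=a$ if either has that sign, and the first otherwise.

A neighbor averages $\pi_{v,t}(x_{v,t})$ over the slot and decodes the symbol $a$ for which $a/4$ is nearest. It need not know the sender's decision sets.

**Lemma 1 (Channel).** *On the good event, every symbol is decoded correctly.*

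A nonzero symbol costs at most $2BcL$ in regret, and the symbol $0$ costs nothing. The algorithm has levels $s=1,\dots,L$. A *tick* consists of $L$ slots, one reserved for each level.

**Clusters.** Level $s$ estimates rewards to accuracy proportional to $2^{-s}$. Put $m_s=\lfloor2^s/\sqrt b\rfloor$.

**Lemma 2 (Clusters).** *For each integer $m\ge0$, the vertices of $\mathcal G$ can be partitioned into at most $\max\{1,V/(m+1)\}$ rooted subtrees of depth at most $2m$.*

The *level-$s$ clusters* are the trees of such a partition with $m=m_s$. A cluster has two operations. Both pass values up the tree one layer at a time and then pass the result back down.

- A *call* gives every member the minimum, or the sum modulo $2^W$, of the members' $W$-bit words, where $W=b+cL$. It takes $4m_sW$ ticks and at most $2W$ nonzero symbols per member.
- A *poll* computes the OR of one bit per member, with *false* sent as $0$. It takes $4m_s$ ticks. It uses at most two nonzero symbols per member, and none if the answer is false.

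If $m_s=0$, the clusters are singletons. Calls then take no time, and an agent polls itself after every round.

### 3.2. Tree-KernelUCB

**Epochs.** The members of a cluster share a *model* $(\mu,P)$, initially $(\mu_0,P_0)=(0,I)$. The model predicts $\langle\phi_x,\mu\rangle$ for arm $x$, with width $\|\phi_x\|_{P^{-1}}$.

The cluster alternates between *epochs* and *updates*. During epoch $j$, members record samples privately and occasionally ring an alarm. They poll repeatedly on whether anyone has rung in this epoch. When a poll returns true, the epoch closes and update $j$ computes $(\mu_j,P_j)$. The old model stays in use until the update ends, and then epoch $j+1$ opens.

**Updating along a Binary Counter.** Refitting all the data at every update would cost about $\Upsilon^2$ calls overall. Fitting only the newest data would let approximation errors compound over about $\Upsilon$ updates. We avoid both problems.

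Let $j^-$ be $j$ with its lowest nonzero binary digit cleared. Update $j$ starts from $(\mu,P)=(\mu_{j^-},P_{j^-})$ and uses the samples $(\phi_i,y_i)_{i\in\mathcal I_j}$ recorded in epochs $j^-+1,\dots,j$. It computes $(\mu_j,P_j)=(\mu',P')$ in two stages.

**(U1) Sketch.** Put $\widehat M_0=P$. For $r=1,\dots,L$, the owner of each sample $i\in\mathcal I_j$ *draws* it independently with probability
$$p_i=\min\big\{1,\;cL^3\,2^{r-L}\|\phi_i\|^2_{\widehat M_{r-1}^{-1}}\big\}.$$
The drawn net points are announced in increasing order of index. Each takes one minimum call for the index and one sum call for the multiplicity, and a last call detects the end of the list. Every member forms
$$\widehat M_r=P+2^{r-L}\sum_{i\text{ drawn in step }r}\phi_i\phi_i^\top/p_i .$$
Set $P'=\widehat M_L$.

**(U2) Fit.** Let $U$ be the span of $P^{-1}\phi_i$ over the samples drawn in step $L$. Let $w_1,\dots,w_k$ be a $P'$-orthonormal basis of $U$, chosen by a fixed rule. Starting from $h=0$, repeat $cL$ times:
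$$h\leftarrow h+\sum_{a=1}^k\Big(\sum_{i\in\mathcal I_j}\langle\phi_i,w_a\rangle\big(y_i-\langle\phi_i,\mu+h\rangle\big)-\langle w_a,Ph\rangle\Big)w_a .$$
Each inner sum takes one call, in which every member rounds its share to a multiple of $(B+R)/(4N^2)$. Set $\mu'=\mu+h$.

These compressed models have valid confidence intervals. Put $\kappa=\Upsilon$ in the adaptive environment and $\kappa=b$ in the oblivious one, and let
$$\beta=cL\big(B+B\rho\sqrt N+R\sqrt{\kappa+L}\big).$$

**Lemma 3 (Confidence).** *On the good event, every model $(\mu,P)$ and every net feature $\phi$ satisfy $|\langle\phi,\theta-\mu\rangle|\le\beta\|\phi\|_{P^{-1}}$.*

Arms are chosen by layered elimination, as in Auer (2002) and Valko et al. (2013). Ties are broken by a fixed order.

> **Algorithm 1: Tree-KernelUCB** (agent $v$, round $t$)
>
> 1. Let $\mathcal A_1\subseteq\mathcal D_{v,t}$ contain one arm for each net point to which some arm of $\mathcal D_{v,t}$ rounds.
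> 2. For $s=1,\dots,L$, let $(\mu,P)$ be the current model of $v$'s level-$s$ cluster.
>    - If some $x\in\mathcal A_s$ has $\|\phi_x\|_{P^{-1}}>2^{-s}$, propose $x$ *at level $s$* and go to step 4.
>    - Otherwise set $\mathcal A_{s+1}=\{x\in\mathcal A_s:\langle\phi_x,\mu\rangle\ge\max_{x'\in\mathcal A_s}\langle\phi_{x'},\mu\rangle-2\beta2^{-s}\}$.
> 3. Propose an arm of $\mathcal A_{L+1}$ at level $L+1$.
> 4. Toss the data/control coin and play as in Section 3.1.
> 5. Suppose this is a data round, the proposal has level $s\le L$, and the level-$s$ cluster has an open epoch. Then record $(\phi_{x_{v,t}},y_{v,t})$ in that epoch, and ring an alarm with probability $4^{-s}$.

**Lemma 4 (Budget).** *On the good event, each cluster has $O(L\Upsilon)$ epochs and makes $O(L^5\Upsilon)$ calls in total.*

We can now state the regret bound.

**Theorem 1 (Graph-Independent Regret).** *Let $\mathcal G$ be any connected graph, let $\gamma\ge1$, and let every decision set contain at least two points. In either environment, Tree-KernelUCB with a $(\rho,b)$-net satisfies, with probability at least $1-\delta$,*
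$$\widehat{\mathcal R}(T)=O\Big(\beta L^2\sqrt{\Upsilon T/V}+L^9\big(\beta\sqrt b+Bb\big)\Upsilon\Big).$$
*The implied constant is absolute.*

The graph disappears because fine levels need large clusters but also tolerate long delays. At accuracy $w$, a cluster of $m$ agents pays about $\beta\Upsilon/(mw)$ per member for exploring, and about $\beta w\cdot mb\Upsilon$ for waiting. The choice $m\approx1/(w\sqrt b)$ makes both costs $\beta\sqrt b\,\Upsilon$. When $m$ exceeds $V$, the whole graph is one cluster and exploration has the centralized cost.

Call $K$ *Hölder* if $\|\varphi(x,z)-\varphi(x',z)\|\le H\|x-x'\|^a$ for fixed constants $H,a>0$. This covers the products $K_xK_z$ of Dubey and Pentland with linear, RBF or Matérn $K_x$.

**Corollary 1.** *Under the assumptions of Theorem 1, suitable nets give the following bounds with probability at least $1-\delta$. In (b) and (c), $d$ and $\mathcal X$ are fixed.*

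*(a) For any kernel, in the adaptive environment,*
$$\widehat{\mathcal R}(T)=\widetilde O\big((B+R)(\Upsilon\sqrt{T/V}+\Upsilon^2)\big).$$

*(b) For a Hölder kernel, in the adaptive environment,*
$$\widehat{\mathcal R}(T)=\widetilde O\big((B\sqrt\Upsilon+R\Upsilon)(\sqrt{T/V}+\sqrt\Upsilon)\big).$$

*(c) For a Hölder kernel, in the oblivious environment,*
$$\widehat{\mathcal R}(T)=\widetilde O\big((B+R)(\sqrt{\Upsilon T/V}+\Upsilon)\big).$$

**Remark 2 (Comparison and Optimality).** Take $B=R=1$ and ignore logarithms. Bound (c) is at most (1) whenever $T\ge V/\bar\chi$. For $T\ge V\Upsilon$, bound (b) is (1) with $\bar\chi=1$, and (c) matches the lower bound of Remark 1. Some additive term is unavoidable, since the first round can cost each agent a constant however large $V$ is. For a product kernel, $\Upsilon=\widetilde O(\Upsilon_z\Upsilon^x_N)$, where $\Upsilon_z$ is the rank of $K_z$ on the agents and $\Upsilon^x_N$ is the information gain of $K_x$ (Krause and Ong, 2011). So (c) also takes the square root of the heterogeneity $\Upsilon_z$ in the leading term.

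***Examples.*** Let the agents have equal network contexts and sit on a path, with $\gamma=1$. Then (1) reads $\widetilde O(\Upsilon\sqrt T)$.

- For the linear kernel, (a) gives $\widetilde O(d\sqrt{T/V}+d^2)$.
- For the RBF kernel, (b) gives $\widetilde O(\sqrt{T/V}+1)$.
- For the Matérn-$\nu$ kernel on a cube, $\Upsilon=\widetilde O(N^{d/(2\nu+d)})$ (Vakili et al., 2021; see also Ma and Scarlett, 2026). Then (c) gives the optimal group regret $\widetilde O(N^{(\nu+d)/(2\nu+d)})$ for $T\ge V^{1+d/\nu}$. This includes $\nu\le d/2$, where (1) is not sublinear.

## 4. Extensions

***Optional Messages.*** Signalling is needed only because the protocol prescribes every message. If an agent may withhold its record, then the presence of a record carries a bit.

**Theorem 2 (Few Messages).** *Suppose each agent may choose in every round whether to send its record. Then the bounds of Theorem 1 and Corollary 1 are achievable without shared randomness, for arbitrary nonempty decision sets. On the same event, each agent sends to its neighbors in only $O(bL^7\Upsilon)$ rounds. Nothing is forwarded, and each record may be replaced by a single bit.*

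When messages are compulsory, some condition on the decision sets is necessary. Consider a star with $\gamma=1$ and a linear kernel, whose center can only play $0$. Each leaf then learns alone and has worst-case regret $\Omega(\sqrt T)$.

***Eager Estimation.*** In Eager-KernelUCB, each agent maximizes the usual kernel upper confidence bound computed from all the records it has received. The next result refutes the rate conjectured for it.

**Theorem 3 (Limits of Pooling).** *For every $\epsilon\in(0,1)$ there is an integer $k$ such that, for infinitely many $V$, the following holds with $\gamma=1$. There are a connected graph on $V$ vertices with $\alpha(\mathcal G)\le k$ and fixed continuum-armed decision sets in dimension $d\le V^\epsilon$. For every $T\ge d$ and all fixed regularization and exploration parameters, there is a common linear reward function, with $B=R=1$, on which Eager-KernelUCB has*
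$$\mathbb E\,\widehat{\mathcal R}(T)\ge c_0\sqrt T .$$
*Here $c_0>0$ is absolute. The same holds for Coop-KernelUCB.*

Taking $T=V$ and $\epsilon$ small rules out every bound of the form $\operatorname{poly}(d,\log VT)\sqrt{(\gamma+\alpha)T/V}$. On these instances the two algorithms have regret $\Omega(\sqrt V)$, while Tree-KernelUCB has regret $\widetilde O(V^{2\epsilon})$.

## 5. Discussion and Related Work

***Cooperative Multi-Agent Learning.*** The closest result in spirit is that of Barnea et al. (2025). For $A$ arms without contexts, they obtain individual regret $\widetilde O(\sqrt{AT/V}+A)$ on any connected graph. The idea that the diameter can be avoided by cooperating over a radius matched to the stage of learning comes from their work. Their agents share one set of arms and exchange eliminations, which is not possible when decision sets vary across agents and rounds. Clustering around an independent set of a power graph appears in Bar-On and Mansour (2019). It also appears in the Dist-KernelUCB algorithm of Dubey and Pentland, which replaces $\bar\chi$ by $\alpha(\mathcal G_\gamma)$ for a single fixed decision set. Communication through actions is familiar from multiplayer bandits with collisions (Boursier and Perchet, 2019).

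***Communication-Efficient Bandits.*** With a server and arbitrary contexts, Li et al. (2022) obtain group regret $\widetilde O(\Upsilon\sqrt N)$ using $O(V^2\Upsilon^3)$ scalars. On a star, Theorem 2 uses $\widetilde O(V\Upsilon)$ bits for Hölder kernels in fixed dimension. For linear kernels it uses $\widetilde O(Vd^2)$ bits, compared with $\widetilde O(V^{3/2}d^3)$ scalars in Wang et al. (2020). Pavlovic et al. (2024) obtain order-optimal kernel regret with a server and a fixed decision set. Amani et al. (2023) obtain nearly optimal communication for linear bandits with stochastic contexts, and leave adversarial contexts open. Fan et al. (2023) treat finitely many adversarial arms with a server and linear rewards.

***Kernel Approximation.*** Stage (U1) is ridge leverage score sampling (Alaoui and Mahoney, 2015) along a chain of regularizers (Kapralov et al., 2014; Rudi et al., 2018). Stage (U2) is a preconditioned Nyström solver. Nyström dictionaries were used for bandits by Calandriello et al. (2019) and Li et al. (2022). The binary counter is the logarithmic method of Bentley and Saxe (1980). Our addition is to sketch each block of data relative to an earlier compressed model. The sketch sizes then telescope, and Lemma 6 shows that errors barely grow.

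## 6. Conclusion

For long enough horizons, cooperating agents on any connected graph can match a centralized kernel bandit learner up to logarithmic factors. The two pooling algorithms of Dubey and Pentland cannot, even when the independence number is bounded.

Several questions remain. We have not optimized the logarithmic factors, which are large, and we do not know the best additive term when $T<V\Upsilon$. Step 1 of the algorithm may take time exponential in $d$ for continuum-armed sets. It would also be useful to handle an unknown graph or an unknown network kernel.

## Appendix A. Regret Bound for Tree-KernelUCB

We use three standard inequalities.

**(T1) Matrix Bernstein** (Tropp, 2012). Let $X_i$ be independent, centered, symmetric $n\times n$ matrices with $\|X_i\|\le a$ and $\|\sum\mathbb EX_i^2\|\le a$. For $0<\eta\le1$,
$$\Pr\big(\|\textstyle\sum X_i\|>\eta\big)\le2n\exp(-\eta^2/(3a)).$$

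**(T2) Chernoff.** A sum $X$ of independent Bernoulli variables satisfies $\Pr(X\ge2\mathbb EX+x)\le e^{-x}$.

**(T3) Self-normalized bound** (Abbasi-Yadkori et al., 2011, Theorem 1). Let $\phi_i$ be predictable, let $\varepsilon_i$ be conditionally $R$-sub-Gaussian, and let $A=I+\sum\phi_i\phi_i^\top$. With probability at least $1-\delta'$,
$$\|\textstyle\sum\phi_i\varepsilon_i\|_{A^{-1}}^2\le R^2\big(\ln\det A+2\ln(1/\delta')\big).$$

We analyze an *ideal process*, in which agents play exactly as prescribed but every symbol is delivered correctly. It coincides with the real process unless one of its own slots would be decoded wrongly. An update cut off by the horizon is completed for the purposes of the analysis.

Call an event *negligible* if its probability is at most $2^{-10L}$. Below we exclude seven families of negligible events, each with at most $L^2N\le2^{3L}$ members. The good event is the complement of their union. Its probability is at least $1-7\cdot2^{-7L}\ge1-\delta$. Throughout, $\eta=1/(10L)$.

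### A.1. Channel and Clusters

*Proof of Lemma 1.* Fix an agent and a slot. Its symbol $a$ is determined when the slot begins. In each round, condition on the past and on the current decision sets.

The proposal does not depend on $\pi_{v,t}$, so its sign has mean $0$. In a control round with $a\ne0$, the played arm has sign $a$ with probability $3/4$, so its sign has mean $a/2$. Hence $\pi_{v,t}(x_{v,t})$ has conditional mean $a/4$ in all cases. By Azuma's inequality, the slot average deviates from $a/4$ by at least $1/8$ with probability at most $2e^{-cL/128}$. This is negligible. ∎

*Proof of Lemma 2.* Choose a maximal set of roots at pairwise distance greater than $2m$. Every vertex is within $2m$ of a root. Simultaneous breadth-first search from the roots therefore gives trees of depth at most $2m$, with each vertex attached to a nearest root. Each tree contains the ball of radius $m$ around its root. By connectivity, that ball has at least $\min\{V,m+1\}$ vertices. ∎

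### A.2. Sketching and the Communication Budget

For an update starting from $(\mu,P)$ with samples $\mathcal I$, write
$$S=\sum_{i\in\mathcal I}\phi_i\phi_i^\top,\qquad M=P+S,\qquad\tau=\operatorname{tr}(SM^{-1}).$$
We add a subscript $j$ for update $j$. By construction, $P\succeq I$.

**Lemma 5 (Sketch).** *Outside negligible events, every update makes $O(L^4(\tau+1))$ calls and satisfies*
$$(1-\eta)M\preceq P'\preceq(1+\eta)M.\tag{3}$$

*Proof.* Let $Q_r=P+2^{r-L}S$, so that $Q_L=M$. Since $2^{-L}S\preceq I\preceq P$, we have $Q_0/2\preceq\widehat M_0\preceq2Q_0$.

Condition on the past and suppose $Q_{r-1}/2\preceq\widehat M_{r-1}\preceq2Q_{r-1}$. Then $Q_r/4\preceq\widehat M_{r-1}\preceq2Q_r$. Put $u_i=2^{(r-L)/2}Q_r^{-1/2}\phi_i$. We have $\sum u_iu_i^\top\preceq I$ and
$$\min\{1,cL^3\|u_i\|^2/2\}\le p_i\le4cL^3\|u_i\|^2 .$$
Let $\xi_i$ indicate that $i$ is drawn. Then
$$Q_r^{-1/2}(\widehat M_r-Q_r)Q_r^{-1/2}=\sum_iX_i,\qquad X_i=(\xi_i/p_i-1)u_iu_i^\top .$$
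If $p_i=1$ then $X_i=0$. Otherwise $\|X_i\|\le a$ and $\mathbb EX_i^2\preceq a\,u_iu_i^\top$, where $a=2/(cL^3)$.

The $u_i$ span at most $N$ dimensions. By (T1), $\|\sum X_i\|\le\eta$ except with probability $2Ne^{-cL/600}$, which is negligible. This continues the induction, and at $r=L$ it gives (3).

The function $q\mapsto\operatorname{tr}(qS(P+qS)^{-1})$ is nondecreasing, so $\sum\|u_i\|^2\le\tau$. By (T2), each step draws at most $8cL^3\tau+cL$ samples, outside a negligible event. This also bounds $k=\dim U$. Hence each of the two stages makes $O(L^4(\tau+1))$ calls. ∎

*Proof of Lemma 4.* Fix a level-$s$ cluster with $J$ closed epochs. Note that $J\le T<2^L$. Let $A_j$ be $I$ plus the sum of $\phi_i\phi_i^\top$ over epochs $1,\dots,j$. Then $A_j=A_{j^-}+S_j$ and $\ln\det A_J\le\Upsilon$.

The chain $j,j^-,(j^-)^-,\dots$ reaches $0$ in at most $L$ steps. Applying (3) along it, and using $(1-\eta)^L\ge1/2$, gives
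$$P_j\succeq A_j/2,\qquad M_j\succeq A_j/2.\tag{4}$$

*Number of epochs.* List the cluster's recorded samples by round and then by agent. Whether a play is recorded is decided before its alarm coin is tossed. So, after padding the list with fresh coins, the alarms along it are independent Bernoulli$(4^{-s})$ variables. By (T2), outside negligible events, every $4^s$ consecutive entries starting at a recorded sample contain fewer than $cL$ alarms. Every closed epoch contains an alarm. Hence any $cL$ consecutive closed epochs contain more than $4^s$ samples.

Let epoch $j$ have $n_j$ samples. Each has $\|\phi_i\|^2_{P_{j-1}^{-1}}>4^{-s}$, so by (4),
$$\frac{\det A_j}{\det A_{j-1}}\ge1+\sum_{i\text{ in epoch }j}\|\phi_i\|^2_{A_{j-1}^{-1}}\ge1+\frac{n_j4^{-s}}2 .$$
The determinant thus grows by a factor of at least $3/2$ every $cL$ closed epochs. Therefore $J=O(L\Upsilon)$.

*Number of calls.* By (4) and the inequality $1-x\le-\ln x$,
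$$\tau_j\le2\operatorname{tr}(I-A_j^{-1}A_{j^-})\le2(\ln\det A_j-\ln\det A_{j^-}).$$
Among indices $j$ with the same lowest nonzero digit, the intervals $(j^-,j]$ are disjoint. The corresponding $\tau_j$ therefore sum to at most $2\Upsilon$. There are at most $L$ such classes, so $\sum_j\tau_j\le2L\Upsilon$. By Lemma 5 the number of calls is $O(L^4(L\Upsilon+J))=O(L^5\Upsilon)$. ∎

### A.3. Confidence Bounds

Write $y_i=\langle\phi_i,\theta\rangle+\zeta_i$. By (2), $|\zeta_i-\varepsilon_i|\le B\rho$. For one update, let $\Pi$ be the $M$-orthogonal projection onto $U$, and put
$$\Gamma=I-\Pi M^{-1}S,\qquad Z=\sum_{i\in\mathcal I}\phi_i\zeta_i.$$
Define the numerical error $\Delta$ by
$$\theta-\mu'=\Gamma(\theta-\mu)-\Pi M^{-1}Z-\Delta.\tag{5}$$

**Lemma 6 (One Update).** *Suppose (3) holds.*

*(i) For every $g$, $\|\Gamma g\|_{P'}\le e^{2\eta}\|g\|_P$.*

*(ii) Let $Y$ be the Euclidean norm of $(y_i-\langle\phi_i,\mu\rangle)_{i\in\mathcal I}$. If $Y\le2^{4L}(B+R)$, then $\|\Delta\|_{P'}\le B+R$.*

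*Proof.* (i) Let $\widehat S=P'-P$ and $u=P'^{-1}\widehat Sg$. Since $Pu=\widehat S(g-u)$, we have $u\in U$. Also $M^{-1}Sg-u=(P'^{-1}-M^{-1})Pg$. As $(I-\Pi)u=0$,
$$\Gamma g=M^{-1}Pg+(I-\Pi)M^{-1}Sg=M^{-1}Pg+(I-\Pi)(P'^{-1}-M^{-1})Pg .$$
By (3), $\|M^{1/2}P'^{-1}M^{1/2}-I\|\le\eta/(1-\eta)$. The operator $I-\Pi$ does not increase the $M$-norm, and $M\succeq P$. Hence
$$\|\Gamma g\|_M\le\frac{\|Pg\|_{M^{-1}}}{1-\eta}\le\frac{\|g\|_P}{1-\eta}.$$
The claim follows from (3) and $\sqrt{1+\eta}/(1-\eta)\le e^{2\eta}$.

(ii) Let
$$h^*=M^{-1}\sum_i\phi_i\big(y_i-\langle\phi_i,\mu\rangle\big)=M^{-1}\big(S(\theta-\mu)+Z\big).$$
Then $\Delta=h-\Pi h^*$, where $h$ is the final iterate of (U2). Since $S\preceq M$, we have $\|h^*\|_M\le Y$, and so $\|\Pi h^*\|_{P'}\le2Y$.

Without rounding, the coefficient of $w_a$ in (U2) equals
$$\langle w_a,M(h^*-h)\rangle=\langle w_a,M(\Pi h^*-h)\rangle .$$
One iteration therefore multiplies the coordinates of $h-\Pi h^*$ by $I-(\langle w_a,Mw_{a'}\rangle)_{a,a'}$. By (3), this matrix has norm at most $\eta/(1-\eta)\le1/9$. Rounding adds a vector of $P'$-norm at most $\sqrt k\,V(B+R)/(4N^2)\le(B+R)/4$. After $n$ iterations,
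$$\|h-\Pi h^*\|_{P'}\le 2Y\,9^{-n}+\tfrac9{32}(B+R).$$
At $n=cL$ this is at most $B+R$.

It remains to check that the sums fit in a word. Inductively, the last display gives $\|h\|_{P'}\le4Y+B+R$. The next inner sum then has magnitude at most $2(Y+2\|h\|_{P'})$. In rounding units this is $2^{O(L)}$, with a constant independent of $c$. So the signed sum is recovered from its residue modulo $2^W$. ∎

*Proof of Lemma 3.* Fix a level-$s$ cluster and an index $j$. Let $0=j_0<\dots<j_n=j$ be the chain with $j_{r-1}=j_r^-$, so that $n\le L$. Let $\Lambda_r=\Gamma_{j_n}\cdots\Gamma_{j_{r+1}}$, with $\Lambda_n=I$. Iterating (5) gives
$$\theta-\mu_j=\Lambda_0\theta-\sum_{r=1}^n\Lambda_r\big(\Pi_{j_r}M_{j_r}^{-1}Z_{j_r}+\Delta_{j_r}\big).\tag{6}$$
By Lemma 6(i), $\|\Lambda_rg\|_{P_j}\le e^{1/5}\|g\|_{P_{j_r}}$. Together with (3), this shows that
$$G_r=P_j^{1/2}\Lambda_r\Pi_{j_r}M_{j_r}^{-1/2}\quad\text{satisfies}\quad\|G_r\|\le e^{1/5}\sqrt{1+\eta}\le2 .$$

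*Numerical errors.* Outside negligible events, every noise has magnitude at most $4R\sqrt L$. Then $|\zeta_i|\le4\sqrt L(B+R)$, and $\|Z_{j_r}\|_{M_{j_r}^{-1}}\le4\sqrt{LN}(B+R)$. If every update in the chain has $\|\Delta_{j_r}\|_{P_{j_r}}\le B+R$, then (6) gives
$$\|\theta-\mu_j\|\le\|\theta-\mu_j\|_{P_j}\le11L^{3/2}\sqrt N(B+R).$$
Any update starting from model $j$ then has $Y\le15L^{3/2}N(B+R)\le2^{4L}(B+R)$. By Lemma 6(ii) and induction, $\|\Delta_j\|_{P_j}\le B+R$ for all $j$.

*Reduction to noise sums.* Fix a net feature $\phi$ and let $\sigma=\|\phi\|_{P_j^{-1}}$. Take the inner product of (6) with $\phi$. The first term and the numerical errors contribute at most $2B\sigma+2L(B+R)\sigma$. The term containing $Z_{j_r}$ is, up to sign,
$$\sum_{i\in\mathcal I_{j_r}}\omega_i\zeta_i,\qquad\omega_i=\big\langle G_r^\top P_j^{-1/2}\phi,\;M_{j_r}^{-1/2}\phi_i\big\rangle .$$
Since $S_{j_r}\preceq M_{j_r}$, we have $\|\omega\|_2\le2\sigma$. Replacing $\zeta_i$ by $\varepsilon_i$ thus changes this sum by at most $2\sigma B\rho\sqrt N$. It now suffices to prove
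$$\Big|\sum_{i\in\mathcal I_{j_r}}\omega_i\varepsilon_i\Big|\le10\,\sigma R\sqrt{\kappa+L}.\tag{7}$$

*Adaptive environment.* Since $M_{j_r}\succeq I+S_{j_r}$, the left side of (7) is at most
$$2\sigma\Big\|\sum_{i\in\mathcal I_{j_r}}\phi_i\varepsilon_i\Big\|_{(I+S_{j_r})^{-1}}.$$
For a fixed cluster and a fixed index $j_r$, whether a play belongs to $\mathcal I_{j_r}$ is determined before its noise is generated. Apply (T3) to the features multiplied by this indicator, with $\delta'=2^{-10L}$. Since $\ln\det(I+S_{j_r})\le\Upsilon$, we obtain (7).

*Oblivious environment.* Generate independent copies $\varepsilon^{(0)},\dots,\varepsilon^{(L)}$ of the whole noise array. Give a play its noise from copy $s$ if it is recorded at level $s$, and from copy $0$ if it is not recorded. The copy is selected before the noise is seen, so the law of the process is unchanged.

Let the *design* of level $s$ consist of its recorded plays without their rewards, its epoch and update times, and its draws in (U1). We claim that it is a function of the algorithm's randomness and of $\varepsilon^{(1)},\dots,\varepsilon^{(s-1)}$. This follows by induction on $s$ and then on time, from three facts.

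1. Whether a proposal has level $s$, and which arm it then is, depends only on the decision set, the models of levels below $s$, and the operator $P$ of level $s$.
2. In a data round the proposal is played, whatever symbols any level is sending.
3. Polls, draws, operators and the number of calls do not involve rewards. In the ideal process, the duration of a call does not depend on its contents or on other levels.

Condition on the algorithm's randomness and on these $s-1$ copies. The set $\mathcal I_{j_r}$ and the weights $\omega_i$ are then fixed, while the noises $\varepsilon_i$ remain independent and $R$-sub-Gaussian. A union bound over the net gives, outside a negligible event,
$$\Big|\sum_i\omega_i\varepsilon_i\Big|\le R\|\omega\|_2\sqrt{2\ln 2^{\,b+10L+1}}$$
for every net feature. This implies (7).

Summing the contributions over $r\le L$ proves the lemma. ∎

### A.4. Proof of Theorem 1

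*Regret of a proposal.* Let $x^\circ$ maximize $\langle\phi_x,\theta\rangle$ over $\mathcal A_1$. If level $s$ is passed, Lemma 3 shows that all its estimates on $\mathcal A_s$ are accurate to $\beta2^{-s}$. Inductively, $x^\circ$ survives, and every $x\in\mathcal A_{s+1}$ has $\langle\phi_{x^\circ}-\phi_x,\theta\rangle\le4\beta2^{-s}$.

By (2), a proposal at level $s$ has regret at most $8\beta2^{-s}+2B\rho$. For $s=1$ this holds because $\beta\ge B$. Let $N_s$ be the number of level-$s$ proposals. All proposals together have regret at most
$$8\beta\sum_{s=1}^{L}2^{-s}N_s+4\beta2^{-L}N+2B\rho N=8\beta\sum_{s=1}^L2^{-s}N_s+O(\beta\sqrt N).\tag{8}$$

*Counting proposals.* Fix a level-$s$ cluster $\mathcal C$. List the level-$s$ proposals that its members make during open epochs, by round and then by agent. Membership in this list is decided before the round's coins are tossed. So, after padding, each entry independently rings an alarm with probability $4^{-s}/2$. A given window of $cL4^s$ entries has no alarm with probability at most $e^{-cL/2}$, which is negligible.

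Every level-$s$ proposal in $\mathcal C$ is of one of three kinds, which we count using Lemma 4.

1. It is made in an open epoch, with no earlier alarm in that epoch. There are at most $cL4^s$ of these per epoch, and $O(L^2\Upsilon4^s)$ in total.
2. It is made after the first alarm of an epoch and before the epoch closes. This period lasts at most one round plus two polls, which is $O(1+m_sL^2)$ rounds. The total is $O(|\mathcal C|L\Upsilon(1+m_sL^2))$.
3. It is made during an update. A call lasts $4m_sW\cdot cL^2=O(m_sbL^3)$ rounds, so the total is $O(|\mathcal C|\,m_sbL^8\Upsilon)$.

By Lemma 2 there are at most $1+V\sqrt b\,2^{-s}$ clusters. Also $m_sb\le2^s\sqrt b$. Summing over clusters,
$$N_s=O\big(L^2\Upsilon4^s+L^8V\sqrt b\,\Upsilon\,2^s\big).$$
Moreover $N_s\le N$, and $2^{-s}\min\{N,L^2\Upsilon4^s\}\le L\sqrt{\Upsilon N}$. Hence
$$2^{-s}N_s=O\big(L\sqrt{\Upsilon N}+L^8V\sqrt b\,\Upsilon\big).$$
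So (8) is $O(\beta L^2\sqrt{\Upsilon N}+\beta L^9V\sqrt b\,\Upsilon)$.

*Cost of signalling.* An agent belongs to one cluster at each of the $L$ levels. By Lemma 4, the number of nonzero symbols it sends is
$$L\cdot O(WL^5\Upsilon+L\Upsilon)=O(bL^7\Upsilon).\tag{9}$$
It departs from its proposals only in the slots of these symbols. This adds $O(BbL^8\Upsilon)$ to its regret. Dividing (8) by $V$ and adding this cost completes the proof. ∎

### A.5. Proof of Corollary 1

For a Hölder kernel, take a sufficiently fine Euclidean net of $\mathcal X$ for each network context. This gives $\rho=N^{-1/2}$ and $b=O(dL)$. For fixed $d$, we get $\beta=\widetilde O(B+R\sqrt\Upsilon)$ in the adaptive environment and $\beta=\widetilde O(B+R)$ in the oblivious one. Theorem 1 then gives (b) and (c).

For (a), it suffices to construct a net with $\rho\le10\sqrt{\Upsilon/N}$ and $b=O(L\Upsilon)$, because then $\beta=\widetilde O((B+R)\sqrt\Upsilon)$. Let $p=\lceil2\Upsilon\rceil\le3\Upsilon$. If $p>N$, a single point with $\rho=2$ will do. Otherwise let $n=\lfloor N/p\rfloor\ge N/(6\Upsilon)$.

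Greedily select points whose features lie farther than $n^{-1/2}$ from the span of those already selected. Suppose that $p$ points are found, with Gram matrix $\mathbf K$. Then $\det(n\mathbf K)>1$, and Minkowski's determinant inequality gives $\det(I+n\mathbf K)>2^p$. Repeating each point $n$ times produces at most $N$ points whose log-determinant is $\ln\det(I+n\mathbf K)>p\ln2>\Upsilon$. This contradicts Definition 1.

So all features lie within $n^{-1/2}$ of a subspace of dimension less than $p$. Cover the unit ball of this subspace by at most $(3\sqrt n)^p$ balls of radius $n^{-1/2}$. Assign each point of $\widetilde{\mathcal X}$ to a ball containing the projection of its feature, and keep one point from each nonempty class. Two features in the same class differ by at most $4n^{-1/2}\le10\sqrt{\Upsilon/N}$, as required. ∎

## Appendix B. Proof of Theorem 2

Let the agents always play their proposals. To broadcast $+1$, an agent sends its record in the first round of the slot only. To broadcast $-1$, it sends in the second round only. To broadcast $0$, it sends nothing.

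This channel makes no errors and costs no regret. It uses neither the shared signs, nor a second arm, nor the contents of the records. The rest of Appendix A applies unchanged, and (9) bounds the number of transmissions. ∎

## Appendix C. Proof of Theorem 3

Alon and Szegedy (1999) proved that there is an absolute $c_1>0$ with the following property. For all positive integers $k$ and $n$, there are at least $n^{c_1\log_2(k+2)/\log_2\log_2(k+2)}$ nonzero vectors in $\mathbb R^n$ such that any $k+1$ of them include an orthogonal pair.

*The instance.* Choose $k$ so that this exponent is at least $2/\epsilon$. For $d\ge3$, take such a family in $\mathbb R^{d-1}$, normalize it, and add the last coordinate vector of $\mathbb R^d$. This gives unit vectors $(u_v)_{v\in\mathcal V}$ with $V\ge(d-1)^{2/\epsilon}\ge d^{1/\epsilon}$.

Join two agents when their vectors are orthogonal. The added agent is adjacent to all others, so the graph is connected, and $\alpha(\mathcal G)\le k$. Let $\mathcal D_{v,t}=\{qu_v:q\in[-1,1]\}$ and $f_v(x)=\langle\theta,x\rangle$, with standard Gaussian noise. Draw $\theta$ uniformly from $\{\pm T^{-1/2}\}^d$. Then $\|\theta\|\le1$ because $T\ge d$.

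*Neighbors have no effect.* Every arm that $v$ hears about from a neighbor is orthogonal to $u_v$. The Gram matrix of $v$ is therefore block diagonal, with one block for its own plays. Its ridge estimate and width on $\mathcal D_{v,t}$ depend only on its own data. With ties broken by a fixed rule or by private coins, the law of its plays $q_tu_v$ depends on $\theta$ only through $a=\langle\theta,u_v\rangle$. This holds for both algorithms.

*Regret of one agent.* The variable $a$ is symmetric, with $\mathbb Ea^2=1/T$ and $\mathbb Ea^4\le3/T^2$. By the Paley–Zygmund and Markov inequalities,
$$\Pr\Big(\frac1{2\sqrt T}\le|a|\le\frac4{\sqrt T}\Big)\ge\frac3{16}-\frac1{16}=\frac18 .$$
Condition on a value of $|a|$ in this range. The two signs are equally likely. Let $\mathbb P_+$ and $\mathbb P_-$ be the corresponding laws of the agent's own history. Their KL divergence is at most $2Ta^2\le32$. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) gives, for every $t$,
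$$\mathbb P_+(q_t\le0)+\mathbb P_-(q_t>0)\ge e^{-32}/2 .$$
Each such play costs at least $|a|$. Every agent thus has expected regret at least $e^{-32}\sqrt T/64$, averaged over $\theta$. Some fixed $\theta$ attains this bound for the average over agents. ∎
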